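\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\vech}{vech}

\begin{document}
\title{The Broadcast Cost of Initialization-Free Consensus in Distributed Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Kalman filtering (DKF), $N$ nodes must agree on the sum of their information rate matrices, a vector of some dimension $d$. Methods that broadcast only primal variables send $d$ numbers per node and iteration, but are correct only from special initial states. Standard methods that are correct from every initial state send $2d$. This paper determines how many numbers are needed. For every fixed, connected, undirected graph, we characterize the message sizes with which a continuous semialgebraic iteration with ultimately bounded states can converge to the exact sum from all initial states. The condition is a finite system of cut inequalities. Whenever it holds, it is attained by dual ascent with linearly coded constraints, designed offline for the graph. This algorithm broadcasts all $(N-1)d$ dual variables and saves on the primal ones. On large $k$-regular, $k$-connected graphs, the optimum is $d+\lceil d/k\rceil$ numbers per node. For scalar sums, the optimal total is $N-1$ plus the weakly connected domination number, even without the semialgebraic assumption. The same threshold governs stable linear algorithms that need not be exact: link errors of relative size $\delta$ cost an error of order $\delta$ at the optimal total, and of order at least $\sqrt{\delta}$ below it.
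\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman} combines independent sensors by adding their information. When the sensors belong to a network without a fusion center, the addition has to be carried out by exchanges between neighbors. This is the subject of distributed Kalman filtering (DKF) \cite{olfati}, where message size is one of the main design costs.

The correction step of DKF can be posed as an optimization problem with consensus constraints. Ryu and Back \cite{ryu} solve it by dual ascent, with each node broadcasting a primal and a dual vector. Iqbal, Kumar, and S\"arkk\"a \cite{iqbal} halve the message size with an alternating direction method of multipliers (ADMM) that keeps the dual vector private. Another ADMM-based observer is studied in \cite{decarli}.

The saving has a side effect. The private dual variables must sum to zero, and nothing restores this property once it is lost. A single memory fault therefore biases the information rate matrix permanently. Other one-vector methods, such as EXTRA \cite{extra}, also need a prescribed initialization. The proportional-integral estimator \cite{freeman}, the Wang--Elia method \cite{wang,bin}, and the self-healing methods of \cite{ridgley} recover from any state, and each of them broadcasts two vectors. The tradeoff is familiar for particular algorithms \cite{kia}. We ask what it is over all algorithms: how much of the second vector does recovery require?

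This paper makes the following contributions, all for fixed, connected, undirected graphs and for sums in $\R^d$.
\begin{itemize}
\item We give a necessary and sufficient condition on the message sizes of the individual nodes for exact convergence from all initial states (Theorem~\ref{thm:main}). It covers all continuous semialgebraic iterations with ultimately bounded states, with any finite memory and any number of rounds per iteration.
\item We attain every feasible choice of message sizes by dual ascent with coded constraints. On $k$-connected graphs this lowers the cost from $2d$ to $d+\lceil d/k\rceil$ numbers per node.
\item We show that one vector per node is enough only if some node is adjacent to all others. This result and the optimal total for $d=1$ do not need the semialgebraic assumption (Theorem~\ref{thm:cont}).
\item We show that stable linear algorithms below the optimal total lose at least half of the significant digits delivered by the links, up to an additive constant (Theorem~\ref{thm:sqrt}).
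\end{itemize}
To our knowledge, the optimal message sizes on general graphs were not known even for linear algorithms.

Several ideas come from other fields. Splicing two equilibria that share their messages is the classical argument for the dimension of message spaces in economics \cite{mount}, where stability is known to require more communication than verification \cite{jordan}. Related arguments appear in distributed computing \cite{abelson,dolev}. We combine splicing with a dimension count for the equilibria that survive perturbation, which accounts for the graph. The partition condition in Corollary~\ref{cor:total} is the weak partition connectivity of a hypergraph \cite{frank}, and the sparse parity checks in Lemma~\ref{lem:code} follow its use in list decoding \cite{bgm,agl}. Lower bounds on the number of rounds of initialized consensus \cite{hendrickx} concern a different resource.

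\section{Problem Formulation}

Consider $N\ge2$ sensors observing the system
\begin{equation}
x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=H_ix_t+v_{i,t},
\end{equation}
where $x_t\in\R^n$. The initial state and the noises are independent and Gaussian, and the noises are zero-mean and white, with covariances $Q\succ0$ and $R_i\succ0$. Node $i$ knows $F$, $Q$, and its own information rate matrix $J_i=H_i^\top R_i^{-1}H_i$. The centralized filter uses $J=\sum_iJ_i$.

The nodes form an undirected graph $\G=(\V,\mathcal E)$ with Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$. For $X\subseteq\V$, let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$, and let $\overline X=X\cup\partial X$. We abbreviate $\overline{\{i\}}$ to $\bar\imath$. For $a\in\R^{\V}$ we write $a(X)=\sum_{i\in X}a_i$.

Node $i$ holds a constant input $u_i$ from a nonempty open set $U_i\subseteq\R^d$. Every node must find
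\[
\sigma(u)=u_1+\dots+u_N,\qquad u\in U=U_1\times\dots\times U_N.
\]
In DKF, $u_i=\vech J_i$ and $d=n(n+1)/2$.

An \emph{algorithm} repeats a fixed \emph{cycle} of finitely many rounds. Node $i$ has a state $z_i$ in a Euclidean space of any dimension. In each round it broadcasts a fixed number of reals, computed from $z_i$, $u_i$, and what it has heard earlier in the cycle. It then updates $z_i$ and outputs an estimate $\theta_i$. If $m_i\in\R^{b_i}$ collects all its broadcasts in the cycle, then
\begin{equation}\label{eq:model}
\begin{aligned}
m_i&=h_i(z_i,u_i,m_{\mathcal N_i}),\\
z_i^+&=\phi_i(z_i,u_i,m_{\mathcal N_i}),\\
\theta_i&=\psi_i(z_i,u_i,m_{\mathcal N_i}),
\end{aligned}
\end{equation}
where each component of $h_i$ uses only messages of earlier rounds. These maps are always assumed continuous. They may differ between nodes and may depend on the whole graph. We call $b=(b_i)$ the \emph{profile} and $b(\V)$ the \emph{total}. Periodic schedules, sub-iterations, and periodic resets are included by taking one period as the cycle.

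\begin{definition}\label{def:free}
An algorithm is \emph{initialization-free} if, for each $u\in U$,
\begin{enumerate}
\item[(i)] all outputs converge to $\sigma(u)$ from every initial state;
\item[(ii)] some bounded set eventually contains every state trajectory.
\end{enumerate}
If the maps \eqref{eq:model} are affine, we require in place of (ii) only that each trajectory be bounded.
\end{definition}

The states and messages need not converge. An algorithm is \emph{semialgebraic} if the graphs of its maps are described by finitely many polynomial equations and inequalities. This allows arithmetic, matrix inversion, saturation, maxima, and projection onto the positive semidefinite cone. Our objective is to find all profiles of initialization-free semialgebraic algorithms.

\section{Distributed Kalman Filtering}

We use two assumptions. The first is needed only for the filter in Theorem~\ref{thm:filter}, while the second is in force throughout.

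\begin{assumption}\label{as:obs}
With $H=[H_1^\top,\dots,H_N^\top]^\top$, the system $(F,H)$ is observable.
\end{assumption}
\begin{assumption}
The graph $\G$ is connected and does not change with time.
\end{assumption}

As in \cite{ryu,iqbal}, each node predicts locally, and the correction step consists of two instances of
\begin{equation}\label{eq:opt}
\text{minimize }\sum_if_i(\theta_i)\quad\text{subject to }\theta_1=\dots=\theta_N.
\end{equation}
For the state estimate, $d=n$ and
\begin{equation}\tag{P1}\label{P1}
f_i(\xi)=\tfrac1{2N}\|\xi-\hat x_{i,t|t-1}\|^2_{P_{i,t|t-1}^{-1}}+\tfrac12\|y_{i,t}-H_i\xi\|^2_{R_i^{-1}}.
\end{equation}
For the information rate matrix,
\begin{equation}\tag{P2}\label{P2}
f_i(\theta)=\tfrac12\|\theta-Nu_i\|^2,
\end{equation}
and the solution is $\sigma(u)$.

Let $\mathbb L=\mathcal L\otimes I_d$. The recursion of \cite{iqbal} for \eqref{P2} is\footnote{We compare only with this recursion. The one given in \cite{iqbal} for \eqref{P1} scales the dual step by the local Hessians. This fixes the mean of the iterates at the mean of the local minimizers, which in general is not the solution of \eqref{P1}.}
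\begin{equation}\label{eq:admm}
\nu^+=\nu+\alpha\mathbb L\theta,\qquad\theta^+=Nu-\nu^+-\alpha\mathbb L\theta.
\end{equation}
It has $b_i=d$. Since it conserves $\sum_i\nu_i$, its limit is $\sigma(u)-\frac1N\sum_i\nu_i$, which depends on the initial state. Dual ascent,
\begin{equation}\label{eq:da}
\theta=Nu-\mathbb L\nu,\qquad\nu^+=\nu+\alpha\mathbb L\theta,
\end{equation}
is initialization-free for small $\alpha>0$ and has $b_i=2d$.

Two other recursions with $b_i=d$ explain the remaining requirements of Definition~\ref{def:free}. Replacing the update in \eqref{eq:da} by $\nu^+=\nu+\alpha\theta$ preserves (i), but the messages grow without bound \cite{kia}. The penalty method
\begin{equation}\label{eq:pen}
\theta^+=\theta-\alpha\big(\mathbb L\theta+\epsilon(\theta-Nu)\big)
\end{equation}
satisfies (ii) for small $\alpha$, but has an error of order $\epsilon$. Theorem~\ref{thm:sqrt} quantifies the price of giving up exactness in this way.

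\section{Distributed Kalman Filtering Using Coded Dual Ascent}

We let node $j$ broadcast only $r_j$ linear combinations of its primal vector, and we write the consensus constraint as $(N-1)d$ independent equations in these combinations. The following condition tells us when this can be done.

\begin{definition}
A profile $b$ is \emph{admissible} if there is $r\in\mathbb Z_{\ge0}^{\V}$ such that
\begin{equation}\label{eq:cut}
r(\overline X)\ \ge\ b(X)-d\,(|X|-1)
\end{equation}
for all nonempty $X\subseteq\V$, with equality for $X=\V$.
\end{definition}

With $c_i=b_i-d$, the condition reads
\begin{equation}\label{eq:hall}
c(X)+d\le r(\overline X),\qquad c(\V)+d=r(\V).
\end{equation}
Taking $X=\V\setminus\{i\}$ shows that $c_i\ge0$. We call a nonempty set \emph{tight} if it gives equality. We will use the relations
\begin{equation}\label{eq:sub}
\begin{gathered}
r(\overline X)+r(\overline Y)=r(\overline{X\cup Y})+r(\overline X\cap\overline Y),\\
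\overline{X\cap Y}\subseteq\overline X\cap\overline Y.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:reduce}
If $b$ is admissible, then some profile $b'\le b$ is admissible with $r_j\le d$ for all $j$.
\end{lemma}
\begin{proof}
Suppose $r_j>d$. Let $\mathcal T$ be the family of tight sets $X$ with $j\in\overline X$. It contains $\V$. For $X,Y\in\mathcal T$, \eqref{eq:sub} and the inequality for $X\cup Y$ give
\[
r(\overline X\cap\overline Y)\le c(X\cap Y)+d.
\]
The left side is at least $r_j>d$, so $X\cap Y$ is nonempty. The right side is then at most $r(\overline{X\cap Y})\le r(\overline X\cap\overline Y)$, and equality holds throughout. Hence $X\cap Y$ is tight and, since $r_j>0$, we have $j\in\overline{X\cap Y}$.

Thus $\mathcal T$ is closed under intersection, and some node $i$ lies in all its members. Decreasing $r_j$ and $b_i$ by one preserves \eqref{eq:hall}. We repeat this until no entry of $r$ exceeds $d$.
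\end{proof}

Next, we construct the constraints. We use Rado's theorem \cite{rado}: a finite family of finite sets of vectors has linearly independent representatives if the union of any $q$ of the sets has rank at least $q$.

\begin{lemma}\label{lem:code}
Let $b$ be admissible with $r_j\le d$ for all $j$, and put $s=b-r$. There are matrices $G_j\in\R^{r_j\times d}$ and $C\in\R^{(N-1)d\times Nd}$ with the following properties.
\begin{enumerate}
\item[(a)] $C$ has full row rank, and $C\theta=0$ if and only if $\theta_1=\dots=\theta_N$.
\item[(b)] The rows of $C$ are divided among the nodes, with $s_i$ rows owned by node $i$. Each of these has the form $g^\top(\theta_i-\theta_j)$, where $j\in\mathcal N_i$ and $g^\top$ is a row of $G_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $s_i\ge0$ and $s(\V)=(N-1)d$. Attach $r_j$ indices to each node $j$, and let $\mathcal A(X)$ be the set of indices attached to $X$.

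\emph{Step 1: a code with local checks.} Form a matrix $\Pi$ with columns indexed by $\mathcal A(\V)$. For each node $i$ it has $c_i$ rows, with generic entries on $\mathcal A(\bar\imath)$ and zeros elsewhere. Fix $i$ and append $d$ more rows with the support $\mathcal A(\bar\imath)$. The result is square by \eqref{eq:hall}. A collection of rows whose set of nodes is $X$ has at most $c(X)+d$ members and covers $r(\overline X)$ columns. By Hall's theorem the pattern has a perfect matching, so the generic determinant is nonzero.

Consequently, a generic $\Pi$ has full row rank, and no nonzero vector of $\ker\Pi$ vanishes on any one set $\mathcal A(\bar\imath)$. Let the $d$ columns of $G$ be a basis of $\ker\Pi$. Denote its rows by $g_a^\top$ and its block at node $j$ by $G_j$.

\emph{Step 2: local solution spaces.} For nonempty $Y\subseteq\V$, let $K_Y$ be the space of all $\big((\theta_i)_{i\in Y},(\zeta_a)_{a\in\mathcal A(\overline Y)}\big)$ such that
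\begin{equation}\label{eq:KY}
\zeta_a=g_a^\top\theta_i\qquad(i\in Y,\ a\in\mathcal A(\bar\imath)).
\end{equation}
By Step 1, $\zeta$ determines each $\theta_i$. Since $\Pi G=0$, the vector $\zeta$ is annihilated by the $c(Y)$ independent rows of $\Pi$ that belong to $Y$. Hence
\begin{equation}\label{eq:dimK}
\dim K_Y\le r(\overline Y)-c(Y).
\end{equation}
A small change of $G$ cannot increase the dimension of the solution space of \eqref{eq:KY}. As $r_j\le d$, we may therefore perturb $G$ so that every $G_j$ has full row rank and \eqref{eq:dimK} still holds for all $Y$.

\emph{Step 3: selection of rows.} Let $\mathcal F_i$ be the set of all forms allowed for node $i$ in (b). The forms in $\bigcup_{i\in Y}\mathcal F_i$ factor through the map
\[
\theta\mapsto\big((\theta_i)_{i\in Y},(G_j\theta_j)_{j\in\partial Y}\big),
\]
which is onto a space of dimension $d|Y|+r(\partial Y)$. Their common kernel in that space is isomorphic to $K_Y$. By \eqref{eq:dimK}, their rank is at least
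\[
d|Y|+r(\partial Y)-r(\overline Y)+c(Y)=s(Y).
\]
Apply Rado's theorem with each $\mathcal F_i$ repeated $s_i$ times. It gives $(N-1)d$ independent forms, which we take as the rows of $C$. They vanish on the $d$-dimensional consensus subspace, which is therefore all of $\ker C$.
\end{proof}

Algorithm~\ref{alg} is dual ascent for \eqref{eq:opt} with the constraint $C\theta=0$. Node $i$ stores the multipliers $\lambda_i\in\R^{s_i}$ of its rows $C_i$. By Lemma~\ref{lem:code}(b), every step uses only local and received quantities, and node $i$ broadcasts $s_i+r_i=b_i$ numbers.

\begin{algorithm}[h]
\caption{One cycle of coded dual ascent at node $i$}\label{alg}
\begin{algorithmic}[1]
\State Broadcast $\lambda_i$.
\State $\theta_i=\arg\min_{\vartheta}\{f_i(\vartheta)+\vartheta^\top(C^\top\lambda)_i\}$.
\State Broadcast $G_i\theta_i$.
\State $\lambda_i\gets\lambda_i+\alpha C_i\theta$.
\end{algorithmic}
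\end{algorithm}

The filter runs one cycle for \eqref{P2} per sample and never resets its multipliers. With $\Theta_{i,t}=\vech^{-1}\theta_i$, it sets
\begin{equation}\label{eq:ric}
\begin{aligned}
P_{i,t|t-1}&=F[P_{i,t-1|t-1}]_+F^\top+Q,\\
P_{i,t|t}&=\big(P_{i,t|t-1}^{-1}+[\Theta_{i,t}]_+\big)^{-1},
\end{aligned}
\end{equation}
where $[\cdot]_+$ is the projection onto the positive semidefinite cone. For the state, it sets $\hat x_{i,t|t-1}=F\hat x_{i,t-1|t-1}$ and obtains $\hat x_{i,t|t}$ from $L$ cycles for \eqref{P1}. These cycles start from zero multipliers and use a matrix $C'$ designed for $d=n$, with a step size $\alpha'$.

\section{Stability Analysis}

Once $C$ is available, convergence follows from standard arguments.

\begin{theorem}\label{thm:conv}
Let each $f_i$ be $\mu$-strongly convex with a Lipschitz gradient, and let $0<\alpha<2\mu/\|C\|^2$. From every initial $\lambda$, Algorithm~\ref{alg} converges geometrically to a unique fixed point, at which $\theta$ solves \eqref{eq:opt}. Persistent errors of size at most $\delta$ in the messages or updates cause an asymptotic error $O(\delta)$.
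\end{theorem}
\begin{proof}
A cycle is a gradient step on $\lambda\mapsto\sum_if_i^*(-(C^\top\lambda)_i)$, where $f_i^*$ is the convex conjugate. This function has a $\|C\|^2/\mu$-Lipschitz gradient. It is strongly convex because each $f_i^*$ is and $C$ has full row rank. The step is therefore a contraction, and $\theta$ is Lipschitz in $\lambda$, which gives the convergence and the error bound. At the fixed point, $C\theta=0$ and $\sum_i\nabla f_i(\theta_i)=-\sum_i(C^\top\lambda)_i=0$.
\end{proof}

Next, we check that the filter recovers centralized performance, as the uncoded filter of \cite{ryu} does. Let $P^*$ and $P^+$ be the centralized steady-state prior and posterior covariances.

\begin{theorem}\label{thm:filter}
Let Assumption~\ref{as:obs} hold, $0<\alpha<2/\|C\|^2$, and $0<\alpha'<2/(N\|P^*\|\|C'\|^2)$. From every deterministic initialization, $P_{i,t|t}\to P^+$. There are $L_0$ and $\rho<1$, independent of the initialization, such that for $L\ge L_0$ the mean of $\hat x_{i,t|t}-x_t$ tends to zero and its covariance tends to $P^++O(\rho^L)$.
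\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv}, $S_t=[\Theta_{i,t}]_+^{1/2}$ tends to $S=J^{1/2}$. The pair $(F,S)$ is observable, so there is a gain $K$ with $(I-KS)F$ Schur. Optimality of the Kalman gain gives
\[
P_{i,t|t}\preceq(I-KS_t)P_{i,t|t-1}(I-KS_t)^\top+KK^\top.
\]
Hence $0\preceq P_{i,t|t}\preceq aI$ for some $a$ and all $t\ge1$.

Let $\mathcal R(P)=((FPF^\top+Q)^{-1}+J)^{-1}$. For every $k$, each limit point of $P_{i,t|t}$ is the image under $\mathcal R^k$ of another limit point. By monotonicity it lies between $\mathcal R^k(0)$ and $\mathcal R^k(aI)$. Both tend to $P^+$ \cite{kailath}, which proves the first claim.

Since $C'$ vanishes on consensus vectors, the stacked errors obey
\[
e_{t|t}=\Phi_te_{t|t-1}+\Psi_tv_t,
\]
with coefficients that depend continuously on the matrices $P_{i,t|t-1}$. They therefore have limits $\Phi^{(L)}$ and $\Psi^{(L)}$. By Theorem~\ref{thm:conv}, these limits approach the coefficients of the exact solution of \eqref{P1} geometrically in $L$. That solution is the centralized update of the averaged prediction. Its closed-loop matrix $\frac1N\mathbf1\mathbf1^\top\otimes P^+(P^*)^{-1}F$ is Schur, and its stationary covariance is $\mathbf1\mathbf1^\top\otimes P^+$. For large $L$ the closed-loop matrices thus converge to a Schur matrix. The claims follow from the smooth dependence of the solution of a Lyapunov equation on its coefficients.
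\end{proof}

\section{Communication Analysis}

We now prove the matching lower bounds. Define the residuals
\[
E_i=(z_i-\phi_i,\ m_i-h_i),\qquad E=(E_1,\dots,E_N).
\]
An \emph{equilibrium} is a zero $\chi=(z,m,u)$ of $E$. An algorithm is \emph{sound} if all outputs equal $\sigma(u)$ at every equilibrium. An initialization-free algorithm is sound, because it may be started at an equilibrium.

We first show that equilibria exist and persist under perturbation, even if typical trajectories oscillate. We use the degree form of Browder's theorem \cite{browder,kz}: if $f:\R^p\to\R^p$ is continuous and some bounded set eventually contains every orbit, then $\mathrm{id}-f$ has Brouwer degree one on all large balls.

\begin{lemma}\label{lem:degree}
Given an initialization-free algorithm, there is a sound algorithm with the same profile, an open ball $O$, and a closed cube $U_0\subset U$ with nonempty interior, such that for all $u\in U_0$ the map $E(\cdot,\cdot,u)$ has no zero on the boundary of $O$ and has nonzero degree on $O$. The new algorithm is semialgebraic if the given one is.
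\end{lemma}
\begin{proof}
Fix $u^0\in U$, and let $f$ be the map $z\mapsto z^+$ for this input. Under (ii), we keep the algorithm and apply Browder's theorem.

In the affine case, write the cycle as $z^+=Az+a(u)$. Averages along a bounded trajectory show that $(I-A)z=a(u)$ is solvable for every $u\in U$. Also, $A$ is power bounded, so the eigenvalue zero of $I-A$, if present, is semisimple. The principal minors of order $\operatorname{rank}(I-A)$ then sum to the product of the nonzero eigenvalues, so one of them is nonzero. Modify the algorithm so that it sets all state coordinates outside this minor to zero at each update. The new $\mathrm{id}-f$ is an invertible affine map and has degree $\pm1$. The retained rows span the row space of the consistent system $(I-A)z=a(u)$. Hence every new equilibrium is an old one, and soundness is preserved.

In both cases, causality of the rounds makes $(z,m)\mapsto(z,e)$, with $e=m-h$, a homeomorphism. In these coordinates $E=(z-\tilde\phi(z,e),e)$, where $\tilde\phi(z,0)=f(z)$. The homotopy $\tilde\phi(z,\tau e)$, $0\le\tau\le1$, leaves the compact zero set unchanged. So $E(\cdot,\cdot,u^0)$ has degree $\pm1$ on a large ball. By continuity, the same holds for $u$ near $u^0$.
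\end{proof}

Next, we combine different equilibria into one.

\begin{lemma}\label{lem:splice}
(a) Let $\mathcal P$ be a partition of $\V$, and let $\chi^X$ be an equilibrium for each $X\in\mathcal P$. Suppose that $m_j^X=m_j^{Y}$ whenever $X,Y\in\mathcal P$ and $j\in\partial X\cap Y$. Giving each node the variables of the equilibrium of its own part produces an equilibrium, in which every node keeps its output.

(b) For a sound algorithm, two equilibria with the same messages have the same inputs.
\end{lemma}
\begin{proof}
In (a), each node of $X$ has the same state, input, and received messages as in $\chi^X$. For (b), apply (a) to the partition $\{i\}$, $\V\setminus\{i\}$. This replaces $u_i$ by $u_i'$ and leaves the other nodes' outputs unchanged. Those outputs equal the sum of the inputs, so $u_i=u_i'$.
\end{proof}

By (b), equilibrium messages always determine the optimal multipliers of \eqref{P2}, whether or not they are sent explicitly. In particular, no algorithm that broadcasts only its output is initialization-free, on any graph. We now prove the main result.

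\begin{theorem}\label{thm:main}
An initialization-free semialgebraic algorithm with profile $b$ exists if and only if $b$ is admissible. In that case there is a linear one with geometric convergence.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:reduce} and \ref{lem:code} and Theorem~\ref{thm:conv} applied to \eqref{P2}, with the messages padded by zeros.

For necessity, we use the following facts about semialgebraic sets and maps \cite{dries}.
\begin{itemize}
\item[(F1)] Maps do not increase dimension. The points whose fibers have dimension at least $k\ge0$ form a semialgebraic set $S$, and its preimage has dimension at least $\dim S+k$.
\item[(F2)] For nonempty $S$, $\dim(\operatorname{cl}S\setminus S)<\dim S$.
\item[(F3)] Every point of $\operatorname{cl}S$ is the limit of a semialgebraic curve in $S$.
\item[(F4)] A map onto a cube has a semialgebraic section, which is $C^1$ on a dense open subset.
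\end{itemize}
Take the algorithm of Lemma~\ref{lem:degree} and restrict the inputs to $U_0$.

\emph{Step 1: counting local unknowns.} For nonempty $X$, let $\chi_X$ consist of $(z_i,m_i,u_i)_{i\in X}$ and $(m_j)_{j\in\partial X}$. The map $E_X=(E_i)_{i\in X}$ depends only on $\chi_X$. The number of its arguments exceeds the number of its components by
\[
\kappa(X)=d|X|+b(\partial X).
\]
The state dimensions cancel in this count. The set $E_X^{-1}(0)$ may still have dimension above $\kappa(X)$, so we pass to a subset.

\emph{Step 2: equilibria that survive perturbation.} Call a vector $e$ generic if $\dim E_X^{-1}(e_X)\le\kappa(X)$ for all $X$. By (F1), the generic vectors form a dense semialgebraic set. By (F3), there is a semialgebraic curve $e(\tau)$, $0<\tau<1$, of generic vectors with $e(\tau)\to0$ as $\tau\to0$. Put
\begin{align*}
S_X&=\{(\tau,\chi_X):0<\tau<1,\ E_X(\chi_X)=e_X(\tau)\},\\
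Z_X&=\{\chi_X:(0,\chi_X)\in\operatorname{cl}S_X\}.
\end{align*}
Then $\dim S_X\le\kappa(X)+1$, and (F2) gives
\begin{equation}\label{eq:ZX}
\dim Z_X\le\kappa(X).
\end{equation}
Fix $u\in U_0$. Since the degree is nonzero, $E(z,m,u)=e(\tau)$ has a solution in $O$ for all small $\tau$. A limit point of these solutions is an equilibrium $\chi$ with $\chi_X\in Z_X$ for every $X$ simultaneously. By (F4), we can choose such an equilibrium $\chi(u)$ as a semialgebraic function of $u$ that is $C^1$ on an open set.

\emph{Step 3: choosing coordinates.} By Lemma~\ref{lem:splice}(b), $u\mapsto m(u)$ is injective. At a point where its Jacobian has maximal rank, that rank is $Nd$, by the constant rank theorem. At this point, complete the $d$ rows of the Jacobian of $\sigma$ to a basis with $(N-1)d$ rows of the Jacobian of $m$. Let $s_i\le b_i$ be the number of chosen rows that belong to node $i$.

Consider the map that sends $u$ to $\sigma(u)$ together with the chosen message coordinates of the nodes in $\overline X$. It is a submersion at this point, so its image has dimension $d+s(\overline X)$. By soundness, $\sigma(u)$ is the output of any node of $X$, which is a semialgebraic function of $\chi_X$. The message coordinates are themselves components of $\chi_X$. The image therefore lies in a semialgebraic image of $Z_X$, and \eqref{eq:ZX} gives
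\[
d+s(\overline X)\le d|X|+b(\partial X).
\]
With $r=b-s$, this is \eqref{eq:cut}. Equality holds for $X=\V$ because $s(\V)=(N-1)d$.
\end{proof}

Facts (F1)--(F4) hold in every o-minimal structure on the real field \cite{dries}, so the same proof covers maps that also involve exponentials and logarithms. Next, we translate the theorem into a statement about covariances.

\begin{corollary}\label{cor:cov}
Consider measurement-independent semialgebraic recursions \eqref{eq:model} that satisfy (ii) and output positive definite matrices. There is such a recursion with profile $b$ whose outputs converge to $P^+$, from all initial states and for all $J_1,\dots,J_N\succ0$, if and only if $b$ is admissible for $d=n(n+1)/2$.
\end{corollary}
\begin{proof}
Sufficiency is the first claim of Theorem~\ref{thm:filter}. For necessity, compose the outputs with the semialgebraic map $P\mapsto P^{-1}-(FPF^\top+Q)^{-1}$, which sends $P^+$ to $J$, and apply Theorem~\ref{thm:main}.
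\end{proof}

We now compute the optimal total. Let $\gamma_d(\G)$ be the minimum of $r(\V)$ over all $r\in\mathbb Z_{\ge0}^{\V}$ such that
\begin{equation}\label{eq:part}
\sum_{X\in\mathcal P}r(\partial X)\ge d\,(|\mathcal P|-1)
\end{equation}
for every partition $\mathcal P$ of $\V$. A set of nodes is \emph{weakly connected dominating} if the edges that touch it form a connected spanning subgraph. The least size of such a set is denoted by $\gamma_w(\G)$ \cite{dunbar}.

\begin{corollary}\label{cor:total}
The least total of an initialization-free semialgebraic algorithm is
\begin{equation}
B^*=(N-1)d+\gamma_d(\G).
\end{equation}
Moreover, $\gamma_1=\gamma_w$ and $\gamma_d\le d\gamma_w\le dN/2$.
\end{corollary}
\begin{proof}
An admissible profile has $b(\V)=(N-1)d+r(\V)$, and summing \eqref{eq:hall} over a partition gives \eqref{eq:part}.

Conversely, let $r$ satisfy \eqref{eq:part}. Choose a maximal integer vector $c$ with $c(X)+d\le r(\overline X)$ for all nonempty $X$. By maximality, every node lies in a tight set. By \eqref{eq:sub}, the union of two intersecting tight sets is tight. The maximal tight sets thus form a partition $\mathcal P$, and
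\[
c(\V)=r(\V)+\sum_{X\in\mathcal P}r(\partial X)-d|\mathcal P|\ge r(\V)-d.
\]
Hence \eqref{eq:hall} holds, and $b_i=c_i+d$ is admissible.

Partitions into two parts show that the support of any feasible $r$ is weakly connected dominating. Conversely, let $S$ be such a set. Contract the parts of a partition $\mathcal P$ and choose a spanning tree among the edges that touch $S$. Its edges give $|\mathcal P|-1$ distinct pairs $(j,X)$ with $j\in S\cap\partial X$. So $r=d\,\mathbf1_S$ is feasible. Finally, each color class of a spanning tree of $\G$ is weakly connected dominating, which gives $\gamma_w\le N/2$.
\end{proof}

Next, we consider a common message size for all nodes.

\begin{corollary}\label{cor:uniform}
Let $\beta$ be the least value of $\max_ib_i$ over initialization-free semialgebraic algorithms.
\begin{enumerate}
\item[(a)] If $\G$ is $k$-vertex-connected, then $\beta\le d+\lceil d/k\rceil$.
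\item[(b)] If all degrees are at most $k$ and $N>(k+1)d$, then $\beta\ge d+\lceil d/k\rceil$.
\item[(c)] For every $d$ there is a tree with $\beta=2d$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $r_i=\lceil d/k\rceil$, and choose integers $0\le c_i\le r_i$ with $c(\V)=r(\V)-d$. If $\overline X=\V$, then \eqref{eq:hall} is immediate. Otherwise $\partial X$ separates the graph, so $r(\partial X)\ge d$, and \eqref{eq:hall} holds again.

(b) For $X=\{i\}$, \eqref{eq:cut} reads $r(\bar\imath)\ge b_i$. Summing gives $(k+1)r(\V)\ge b(\V)$, that is, $k\,b(\V)\ge(k+1)(N-1)d$. Hence the integer $k\beta$ exceeds $(k+1)d-1$.

(c) Join $2d$ paths with two edges each at a common end, so that $N=4d+1$. By padding, the constant profile $\beta$ is admissible. The sets $\bar\imath$ of the $2d$ leaves are disjoint, so $2d\beta\le r(\V)=(4d+1)\beta-4d^2$. Thus $\beta\ge4d^2/(2d+1)>2d-1$. Part (a) with $k=1$ gives the upper bound.
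\end{proof}

Next, we drop the semialgebraic assumption. We use two facts about topological dimension \cite{hw}. First, the set of points of a Euclidean space with fewer than $q$ rational coordinates has dimension less than $q$. Second, a continuous map into $\R^q$ from a compact metric space of dimension less than $q$ is a uniform limit of continuous maps without zeros.

\begin{theorem}\label{thm:cont}
Every initialization-free algorithm, semialgebraic or not, satisfies
\[
b(\V)\ge Nd-1+\gamma_w(\G).
\]
Hence the least total for $d=1$ is $N-1+\gamma_w(\G)$. For any $d$, the profile $b_i=d$ is achievable if and only if some node is adjacent to all others.
\end{theorem}
\begin{proof}
Take the algorithm of Lemma~\ref{lem:degree} and put $q=Nd-1$. Choose affine coordinates $(\tau,u')\in\R\times\R^q$ centered in the interior of $U_0$, where $\tau$ is the first component of $\sigma(u)$ minus a constant. Let $\tau$ range over a small interval and $u'$ over a small closed ball $O'$. For each $\tau$, let $Y_\tau$ be the compact set of message vectors of the corresponding equilibria with $(z,m)\in O$. By Lemma~\ref{lem:splice}(b) and compactness, these equilibria satisfy $u'=\pi(m)$ for a continuous map $\pi$ on $Y_\tau$.

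Suppose $\dim Y_\tau<q$. Then $\pi+p$ has no zero on $Y_\tau$ for some arbitrarily small continuous $p$, which we extend to a small map on all message vectors by Tietze's theorem. The map $(E,u'+p(m))$ then has no zero on $O\times O'$. This is impossible, because $(E,u')$ has nonzero degree there. So $\dim Y_\tau\ge q$.

It follows, by N\"obeling's projection argument, that the projection of $Y_\tau$ onto some set $I$ of $q$ coordinates has nonempty interior. Indeed, otherwise all these projections are nowhere dense. By Baire's theorem, some translate of $Y_\tau$ then has no point with $q$ rational coordinates, which forces $\dim Y_\tau<q$.

For each $\tau$, choose such a set $I$ and a rational point of the projection. There are only countably many choices. Hence two equilibria have different values of $\tau$ and agree on the same set $I$ of $q$ message coordinates.

Let $S$ be the set of nodes that have a message coordinate outside $I$, so $|S|\le b(\V)-q$. If $S$ were not weakly connected dominating, there would be a partition into two parts with no crossing edge touching $S$. Lemma~\ref{lem:splice}(a) would then give an equilibrium with two different outputs, contrary to soundness. Thus $|S|\ge\gamma_w$, which proves the bound.

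For $d=1$, the bound is attained by Corollary~\ref{cor:total}. Finally, $\gamma_w=1$ exactly when some node $j$ is adjacent to all others, and in that case $r=d\,\mathbf1_{\{j\}}$ makes $b_i=d$ admissible.
\end{proof}

Lastly, we drop exactness. An algorithm is \emph{stable linear} if its maps are linear, $U_i=\R^d$, and the matrix of $z\mapsto z^+$ is Schur. In the rest of this section, $\|\cdot\|$ is the maximum norm. Write the steady-state messages as $m=Mu$, and scale them so that $\|Mu\|\le\|u\|$. Suppose that node $i$ receives $m_j+e_{ij}$, where the link errors $e_{ij}$ are constant. Let $\mathrm{err}(\delta)$ be the largest steady-state value of $\|\theta_i-\sigma(u)\|$ over all $i$, $\|u\|\le1$, and $\|e\|\le\delta$.

\begin{theorem}\label{thm:sqrt}
Let $0<\delta\le1$. Every stable linear algorithm has $\mathrm{err}(\delta)\ge\delta/2$, and every one with total less than $B^*$ has
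\[
\mathrm{err}(\delta)\ge\sqrt{\delta/(6Nd)}.
\]
For fixed $\G$ and $d$, the error $O(\delta)$ is attainable with total $B^*$, and $O(\sqrt\delta)$ is attainable with total $Nd$.
\end{theorem}
\begin{proof}
Let $\varepsilon$ and $\Gamma$ be the induced gains from $u$ and from $e$ to the steady-state error. Then $\mathrm{err}(\delta)\ge\max\{\varepsilon,\Gamma\delta\}$. We may assume $\varepsilon\le1/2$, since otherwise both lower bounds hold.

Put node $i$ in its steady state for the input $u$, and give all other nodes zero states and inputs. This is a steady state under link errors of size at most $\|Mu\|$. The other nodes output zero while the sum is $u_i$, so $\|u_i\|\le\varepsilon\|u_i\|+\Gamma\|Mu\|$. Therefore
\begin{equation}\label{eq:inv}
\|u\|\le2\Gamma\|Mu\|.
\end{equation}
In particular $\Gamma\ge1/2$, which is the first bound.

By \eqref{eq:inv}, the space $W=M(\ker\sigma)$ has dimension $p=(N-1)d$. Choose a set $I$ of $p$ coordinates for which the corresponding minor of a basis of $W$ has the largest absolute value. By Cramer's rule, $\|m\|\le p\|m_I\|$ on $W$. For $a\in\R^d$, subtract from $(a,0,\dots,0)$ the element of $\ker\sigma$ with the same $m_I$. This defines a linear map $u(a)$ with
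\[
\sigma(u(a))=a,\quad(Mu(a))_I=0,\quad\|u(a)\|\le2Nd\,\Gamma\|a\|,
\]
where we used \eqref{eq:inv} and $p+1\le Nd$.

Let $r_j$ count the message coordinates of node $j$ outside $I$. If the total is less than $B^*$, then $r(\V)<\gamma_d$, so some partition $\mathcal P$ violates \eqref{eq:part}. Assign to each $X\in\mathcal P$ the equilibrium with input $u(a_X)$, and fix $a_X=0$ for one part. The matching conditions of Lemma~\ref{lem:splice}(a) are $\sum_Xr(\partial X)$ homogeneous linear equations in $d(|\mathcal P|-1)$ unknowns. They thus have a solution with $\max_X\|a_X\|=1$.

The spliced equilibrium has no link errors, and its input has norm at most $2Nd\,\Gamma$. Put $\eta=2Nd\,\varepsilon\Gamma$. One output is zero, and another has norm at least $1-\eta$. Both are within $\eta$ of the sum of the spliced inputs. Hence $3\eta\ge1$, and
\[
\mathrm{err}(\delta)^2\ge\varepsilon\Gamma\delta\ge\delta/(6Nd).
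\]

The upper bound $O(\delta)$ is Theorem~\ref{thm:conv}, after a fixed rescaling of the messages. For the other one, use \eqref{eq:pen} with messages $\theta_i/N$. They satisfy the normalization because $\epsilon(\mathcal L+\epsilon I)^{-1}$ is a stochastic matrix. This matrix equals $\mathbf1\mathbf1^\top/N+O(\epsilon)$, so the error is $O(\epsilon+\delta/\epsilon)$. Take $\epsilon=\sqrt\delta$.
\end{proof}

\section{Examples}

Consider first a ring of four nodes with $d=2$. Let
\[
G_1=[1\ \ 0],\qquad G_2=[1\ \ 1],\qquad G_3=[0\ \ 1],
\]
and let node 4 broadcast no primal variable. The rows of $C$ are assigned as follows:
\[
\begin{array}{ll}
\text{node 1:}&G_2(\theta_1-\theta_2),\\
\text{node 2:}&G_1(\theta_2-\theta_1),\quad G_3(\theta_2-\theta_3),\\
\text{node 3:}&G_2(\theta_3-\theta_2),\\
\text{node 4:}&G_1(\theta_4-\theta_1),\quad G_3(\theta_4-\theta_3).
\end{array}
\]
The first four rows force $\theta_1=\theta_2=\theta_3$, and the last two then determine $\theta_4$. The profile is $(2,3,2,2)$, with total 9. Treating the two coordinates separately needs 10 numbers, and \eqref{eq:da} uses 16. Recursion \eqref{eq:admm} uses 8, which by Theorem~\ref{thm:cont} is too few for any initialization-free algorithm.

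Next, take the dimensions of the tracking example in \cite{iqbal}, namely $N=100$ and $n=4$, so that $d=10$. We require the covariance recursion to work for arbitrary sensors. Recursions \eqref{eq:admm} and \eqref{eq:da} send 10 and 20 numbers per node and sample. By Corollaries~\ref{cor:cov} and \ref{cor:uniform}, the least common message size of an initialization-free semialgebraic recursion is 15 on a ring and 13 on a $10\times10$ toroidal grid.

\section{Conclusion}

We characterized the message sizes of initialization-free, continuous, semialgebraic consensus on every fixed connected graph, and with them the cost of the covariance recursion in DKF. The optimum is attained by dual ascent that broadcasts every multiplier and a coded part of the primal variables. On large regular graphs with degree and connectivity $k$, recovery from arbitrary states costs $\lceil d/k\rceil$ numbers per node beyond the one vector of primal-only ADMM.

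The results count real numbers per cycle. They do not optimize the number of bits, the convergence rate, or the number of sub-iterations in the state update, and the code is designed with knowledge of the graph. We also leave open whether Theorem~\ref{thm:main} holds in full for all continuous algorithms.

\end{document}
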